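# On the Stability of Second-order Cone Complementarity Problems under Polyhedral Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a linear complementarity problem over the second-order cone in $\mathbb R^n$, $n\ge3$, whose solution map has the Aubin property at the vertex. The least mean number of solutions that polyhedral approximations of the cone can achieve in the limit is computed exactly. For $n=3$, all sufficiently fine approximations inherit the Aubin property. For every $n\ge4$ there are problems for which none does. For odd $n$, a problem with a single-valued, 15-Lipschitz solution map can acquire at least $c\,2^n/\sqrt n$ solutions on average under every sufficiently fine approximation. For $n=4$ we characterize the problems that admit uniformly stable approximations.

**Keywords** Second-order cone · Limiting coderivative · Aubin property · Polyhedral approximation

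**Mathematics Subject Classifications (2020)** Primary: 49J53 · 90C33 · Secondary: 52A27 · 90C31

## 1 Introduction

Models of frictional contact and of robotic grasping lead to constraints involving the second-order cone
$$\mathcal K^n:=\{(y',y_n)\in\mathbb R^{n-1}\times\mathbb R\mid y_n\ge\|y'\|\},$$
cf. [5]. In computations this cone is often replaced by a polyhedral one, such as a friction pyramid [15] or the approximation of Ben-Tal and Nemirovski [1]. To describe both situations, let $P\subset\mathbb R^{n-1}$ be a convex body with $0$ in its interior, put $C_P:=\mathbb R_+(P\times\{1\})$, and let $C_P^*$ be the dual cone. Given a real $n\times n$ matrix $M$, consider the solution map
$$L_P(x):=\{y\in C_P\mid My+x\in C_P^*,\ \langle y,My+x\rangle=0\}.$$
The unit ball $P=\mathbb B$ gives $\mathcal K^n$, and we write $L:=L_{\mathbb B}$.

For a fixed cone of either kind, stability is well understood. The polyhedral case was settled by Robinson [11] and by Dontchev and Rockafellar [3]. For $\mathcal K^n$, strong regularity was studied in [9] and global unique solvability in [16]. Outrata and Sun [8] computed the limiting coderivative of the projection onto $\mathcal K^n$ and so obtained an exact test for the following condition:

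**(A)** *$L$ has the Aubin property around $(0,0)$.*

Recently, Ma and Sun [6] showed that the Aubin property is equivalent to strong regularity over all $C^2$-cone reducible sets. In particular, (A) makes $L$ single-valued and Lipschitz.

In all these results the cone stays fixed. Our purpose is to determine how far the stability certified in [8] extends to polyhedral approximations of the cone. The test of [8] forces certain polynomials $b(w,\cdot)$, indexed by unit vectors $w$, to have positive *values* on $[0,\infty)$. It turns out that polyhedral approximations are governed by the signs of their *coefficients*.

Let $\mathcal N(P)$ be the mean cardinality of $L_P(x)$ for a standard Gaussian $x$. In Section 2 we compute, under (A), the lower limit of $\mathcal N(P)$ as polytopes $P$ tend to $\mathbb B$. It equals one plus an explicit integral of the negative parts of the coefficients. Section 3 deals with the Aubin property of $L_P$. It contains the positive results for $n=3$ and $n=4$, and the examples announced in the abstract.

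Several tools come from other areas. The lower bound uses the weak continuity of Jacobian minors [2], in the spirit of the representation of curvature measures by currents [17]. Related sums over the faces of a polytope, weighted by their directions, are studied in [4]. The matching construction combines Pereira's trace vectors [10] with a layering modelled on laminates in the calculus of variations. For $n=4$ we use Maxwell's lifting [7] and the duality between stresses and motions of tensegrity frameworks [13].

Throughout, $n\ge3$ and $d:=n-2$. The unit sphere of $\mathbb R^{n-1}$ is $\mathbb S$, its surface measure is $dw$, and $T_w:=w^\perp$. Convex bodies converge in the Hausdorff metric. We put $a^-:=\max(-a,0)$. For an operator $A$ and a subspace $V$, the symbol $A_V$ denotes the compression of $A$ to $V$, with $\det A_{\{0\}}=1$. The sum of the principal $k\times k$ minors of $A$ is $\sigma_k(A)$. Positive definite operators need not be symmetric. For a face $F$ of a polytope, $\operatorname{lin}F$ is its direction space and $U(F)$ is the set of its outer unit normals.

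A multifunction $\Phi$ has the *Aubin property* around $(0,0)\in\operatorname{Graph}\Phi$ with modulus $\ell$ if $\operatorname{dist}(y,\Phi(x_2))\le\ell\|x_1-x_2\|$ whenever $y\in\Phi(x_1)$ and $x_1,x_2,y$ are small. A family of polytopes is called *uniformly stable* if the maps $L_P$ have this property with a common modulus.

## 2 Computation of the Mean Number of Solutions

Let $S$ be the projection onto $\mathcal K^n$, let $D^*$ denote the limiting coderivative, and put
$$\Gamma:=\{(u,v)\mid u\in D^*S(0)(u+v)\}.$$
The next statement restates [8, Theorem 2(iv)], together with the equality case of [8, Theorem 5] and the Mordukhovich criterion [12, Theorem 9.40].

**Lemma 1** *A pair $(u,v)$ belongs to $\Gamma$ if and only if one of the following holds:*

(a) *$u=0$, or $v=0$, or $u,v\in\mathcal K^n$;*

(b) *$u\in\operatorname{bd}\mathcal K^n$ and $\langle u,v\rangle\ge0$;*

(c) *$v\in\operatorname{bd}\mathcal K^n$ and $\langle u,v\rangle\ge0$;*

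(d) *$u=s(w,1)+\alpha(e,0)$ and $v=t(-w,1)+(1-\alpha)(e,0)$, where $s,t\in\mathbb R$, $\alpha\in[0,1]$, $w\in\mathbb S$ and $e\in T_w$.*

*Condition* (A) *holds if and only if $(u,-M^Tu)\notin\Gamma$ for all $u\neq0$. The infimum of the Aubin moduli is the least $\ell$ such that $\|u\|\le\ell\|v+M^Tu\|$ on $\Gamma$.*

For $p\in\mathbb R^{n-1}$ and a subspace $V\subset\mathbb R^{n-1}$ with orthonormal basis $e_1,\dots,e_k$, define
$$X(p,V):=[(p,1),(e_1,0),\dots,(e_k,0)],\qquad D(p,V):=\det\big(X(p,V)^TMX(p,V)\big).$$
Let $\widehat V$ be the range of $X(p,V)$ and let $p^\perp$ be the component of $p$ orthogonal to $V$. Then
$$D(p,V)=(1+\|p^\perp\|^2)\det M_{\widehat V}.\tag{2.1}$$
With $X=X(w,T_w)$, the polynomials mentioned in the Introduction are
$$b(w,\tau):=\det\big(X^TMX+\tau\operatorname{diag}(0,I_d)\big)=\sum_{k=0}^db_k(w)\tau^{d-k}.$$
Put $J:=\operatorname{diag}(I_{n-1},-1)$. Since $X^TJX=\operatorname{diag}(0,I_d)$ and the range of $X$ is $(-w,1)^\perp$, one has
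$$b(w,\tau)=\big\langle(-w,1),\operatorname{adj}(M+\tau J)(-w,1)\big\rangle.\tag{2.2}$$
So each $b_k$ is the restriction to $\mathbb S$ of a polynomial of degree at most two.

**Lemma 2** *Under* (A), *one has $\det M>0$, and the quadratic forms of $M$ and $M^{-1}$ are positive on $\operatorname{bd}\mathcal K^n\setminus\{0\}$. Moreover, $b_0>0$, $b_d>0$, and $b(w,\tau)>0$ for all $\tau\ge0$.*

*Proof* Cases (a)–(c) of Lemma 1 give the invertibility of $M$ and the positivity of the two forms. In particular, $b_0(w)=\langle(w,1),M(w,1)\rangle>0$.

Suppose that $b(w,\tau)=0$ with $\tau\ge0$. Then there is a nonzero $u=s(w,1)+(f,0)$, $f\in T_w$, such that $-M^Tu=t(-w,1)+\tau(f,0)$ for some $t$. This is case (d) with $\alpha=1/(1+\tau)$ and $e=(1+\tau)f$, a contradiction. Hence $b(w,\cdot)>0$ on $[0,\infty)$. Formula (2.2) at $\tau=0$ now gives $\det M>0$. □

Under (A), let $N_w:T_w\to T_w$ be the Schur complement of the first entry of $X^TMX$. Then
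$$D(w,V)=b_0(w)\det(N_w)_V\quad(V\subset T_w),\qquad b_k(w)=b_0(w)\sigma_k(N_w).\tag{2.3}$$

For a polytope $P$ and $0\le k\le d$, let $\Theta_k^P$ be the $d$-dimensional Hausdorff measure on the union of the sets $F\times U(F)$, where $F$ runs over the $k$-dimensional faces of $P$. In integrals against $\Theta_k^P$, the variable is $(p,w)$ and $D$ stands for $D(p,\operatorname{lin}F)$. As $P\to\mathbb B$, we have $\|p-w\|\to0$ uniformly on these sets. With $\gamma$ the standard Gaussian density on $\mathbb R^n$, put
$$g_k(p,w):=\int_0^\infty\!\!\int_0^\infty s^kt^{d-k}\,\gamma\big(t(-w,\langle p,w\rangle)-sM(p,1)\big)\,ds\,dt.$$
The inner product of the argument of $\gamma$ with $(p,1)$ is $-sD(p,\{0\})$. Under (A), and for $p$ near $w$, the norm of this argument is therefore at least a positive constant times $s+t$. Thus $g_k$ is finite, positive and continuous there.

**Lemma 3** *Under* (A), *every polytope $P$ sufficiently close to $\mathbb B$ satisfies*
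$$\mathcal N(P)=1+2\sum_{k=0}^d\int D^-g_k\,d\Theta_k^P.$$

*Proof* Write $C=C_P$. The elements of $L_P(x)$ correspond bijectively to the preimages of $-x$ under the normal map
$$\Psi(v):=M\operatorname{Proj}_C(v)+v-\operatorname{Proj}_C(v).$$
For a face $G$ of $C$, let $G^\triangle:=C^*\cap G^\perp$. The map $\Psi$ is linear on $G-G^\triangle$, with determinant $\det M_{\operatorname{span}G}$.

For $P$ near $\mathbb B$, Lemma 2 gives $\langle y,My\rangle>0$ on $\operatorname{bd}C\setminus\{0\}$. Since $M$ is invertible, $\Psi^{-1}(0)=\{0\}$. By homogeneity, $\Psi$ is proper.

Using Lemma 2 again, fix $x_0\in\operatorname{int}\mathcal K^n$ with $\langle x_0,M^{-1}x_0\rangle>0$. For $P$ near $\mathbb B$ we have $x_0\in\operatorname{int}C^*$. A nonzero $y\in\operatorname{bd}C$ is not a solution for $x_0$, because $\langle y,My+x_0\rangle>0$. An interior solution would equal $-M^{-1}x_0$, which is not in $C$. So the only preimage of $-x_0$ is $-x_0$, and near this point $\Psi$ is the identity. Hence $\Psi$ has degree one.

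Consequently, for almost every $x$, the number of solutions is one plus twice the number of preimages with negative determinant. The faces $\{0\}$ and $C$ have positive determinants. Every other face is $G=\mathbb R_+(F\times\{1\})$ for a $k$-dimensional face $F$ of $P$, $k\le d$. Parameterize $G\times G^\triangle$ by
$$y=s(p,1),\qquad z=t(-w,\langle p,w\rangle),\qquad(p,w)\in F\times U(F).$$
The volume elements of the two factors are $(1+\|p^\perp\|^2)^{1/2}s^k\,ds\,dp$ and $(1+\|p^\perp\|^2)^{1/2}t^{d-k}\,dt\,dw$. By (2.1), the substitution $x=z-My$ has Jacobian $|D|s^kt^{d-k}$. It remains to integrate $\gamma$ and sum over the faces with $D<0$. □

The next lemma shows that the *signed* averages of $D$ have a limit that is independent of the approximation.

**Lemma 4** *Let polytopes $P_j$ converge to $\mathbb B$, and let $\psi$ be continuous. Then*
$$\int\psi D\,d\Theta_k^{P_j}\to\int_{\mathbb S}\psi(w,w)b_k(w)\,dw,\qquad\int\psi\,d\Theta_k^{P_j}\to\binom dk\int_{\mathbb S}\psi(w,w)\,dw.$$

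*Proof* Let $A(p):=Y^TMY$, where $Y=X(p,\mathbb R^{n-1})$ is formed with the standard basis. For a square matrix $R$ of order $n-1$, put
$$\Delta(p,R,\tau):=\det\big(\operatorname{diag}(1,R)A(p)+\tau\operatorname{diag}(0,I-R)\big).$$
The matrix in this formula has the form $A_0+A_1RA_2$. Its determinant is therefore an affine function of the minors of $R$, with coefficients continuous in $p$.

For a convex body $P$ and $\xi\notin P$, write $\xi=p+rw$ with $p=\operatorname{Proj}_P(\xi)$, $r>0$ and $w\in\mathbb S$. Fix a nonzero continuous $\chi\ge0$ supported in $[1,2]$, and set
$$I(P):=\int\psi(p,w)\chi(r)\,\Delta\big(p,\operatorname{Proj}_P'(\xi),\tau\big)\,d\xi.$$
If maps with a common Lipschitz constant converge locally uniformly, then all minors of their Jacobians converge weak\* in $L^\infty$ [2, Chapter 8]. Applied to the projections, this gives $I(P_j)\to I(\mathbb B)$.

Over a $k$-dimensional face $F$ of a polytope, $\operatorname{Proj}_P'$ is almost everywhere the projector onto $\operatorname{lin}F$. There $\Delta=\tau^{d+1-k}D$ and $d\xi=r^{d-k}\,dr\,dp\,dw$. For the ball, $\operatorname{Proj}_{\mathbb B}'$ is $(1+r)^{-1}$ times the projector onto $T_w$. There
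$$\Delta=\tau(1+r)^{-d}b(w,\tau r),\qquad d\xi=(1+r)^d\,dr\,dw.$$
Comparing the coefficients of $\tau^{d+1-k}$ and dividing by $\int\chi(r)r^{d-k}dr$ proves the first limit. The same computation with $A(p)\equiv I$ proves the second. □

Thus the local average of $D$ over the $k$-dimensional faces tends to
$$\beta_k(w):=b_k(w)\Big/\binom dk.$$
We now construct polytopes on which $D$ is close to this average outside a set of small measure, for all $k$ at once.

A *tree* in a Euclidean space $T$ is a family of subspaces defined recursively. The only tree in $\{0\}$ is $\{\{0\}\}$. If $\nu\in T$ is a unit vector and $\mathcal T_0,\mathcal T_1$ are trees in $\nu^\perp$, then
$$\mathcal T=\mathcal T_0\cup\{V+\mathbb R\nu\mid V\in\mathcal T_1\}\tag{2.4}$$
is a tree in $T$.

**Lemma 5** *For every operator $N$ on a $d$-dimensional Euclidean space there is a tree $\mathcal T$ such that $\det N_V=\sigma_k(N)/\binom dk$ whenever $V\in\mathcal T$ and $\dim V=k$.*

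*Proof* We use induction on $d$, the case $d=0$ being trivial. Trees are parameterized by a compact set of tuples of unit vectors, so the set of operators satisfying the assertion is closed. We may therefore assume that $N$ has a cyclic vector and that $\operatorname{tr}N\ne0$.

Let the unit vector $\nu$ maximize
$$|\det(\nu,N\nu,\dots,N^{d-1}\nu)|/\|\nu\|^d.$$
The maximum is positive. If $Q$ is a polynomial in $N$, then replacing $\nu$ by $(I+tQ)\nu$ multiplies this quantity by $|\det(I+tQ)|/\|(I+tQ)\nu\|^d$. Differentiation at $t=0$ gives
$$\langle\nu,Q\nu\rangle=\operatorname{tr}Q/d.$$
So $\nu$ is a real trace vector in the sense of [10].

Put $N_0:=N_{\nu^\perp}$ and $m_k:=\sigma_k(N)/\binom dk$. The choice $Q=\operatorname{adj}(N+\tau I)$ yields
$$\det(N_0+\tau I)=\frac1d\,\frac{\partial}{\partial\tau}\det(N+\tau I),$$
that is, $\sigma_k(N_0)=\binom{d-1}km_k$. The choice $Q=N$ yields $a:=\langle\nu,N\nu\rangle\neq0$.

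Let $N_1$ be the Schur complement of $a$, so that $\det N_{V+\mathbb R\nu}=a\det(N_1)_V$ for $V\subset\nu^\perp$. Summing principal minors gives $\sigma_k(N)=\sigma_k(N_0)+a\sigma_{k-1}(N_1)$. Hence $a\sigma_{k-1}(N_1)=\binom{d-1}{k-1}m_k$. Now apply the induction hypothesis to $N_0$ and $N_1$, and form (2.4). □

Call a finite convex function $\varphi$ on $T$ *locally polyhedral* if it is locally a maximum of finitely many affine functions. Let $V_\varphi(y)$ be the largest subspace $V$ such that $\varphi$ is affine on $y+V$ near $y$. With $\operatorname{prox}_\varphi:=(I+\partial\varphi)^{-1}$, put
$$\operatorname{Bad}(\varphi,\mathcal T):=\{\zeta\in T\mid V_\varphi(\operatorname{prox}_\varphi\zeta)\notin\mathcal T\}.$$

**Lemma 6** *For every tree $\mathcal T$ in $T$ there are locally polyhedral functions $\varphi_j$, converging uniformly to $\frac12\|\cdot\|^2$, such that the volume of $\operatorname{Bad}(\varphi_j,\mathcal T)$ within each ball tends to zero.*

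*Proof* Again the zero-dimensional case is trivial. Let $\mathcal T$ be given by (2.4), and let $\varphi_j^0,\varphi_j^1$ be sequences on $\nu^\perp$ for $\mathcal T_0,\mathcal T_1$. Denote by $I_h$ the piecewise affine interpolant of $t^2/2$ on $h\mathbb Z$. For $0<h<1/2$ define the convex functions
$$\psi^0:=(1-h)I_h+hI_{h/2}+h^4/4,\qquad\psi^1:=I_h,\qquad\psi:=\max(\psi^0,\psi^1).$$
They satisfy
$$\psi^0(t)-\psi^1(t)=\tfrac{h^2}4\big(h^2-\operatorname{dist}(t,h\mathbb Z)\big).$$
The locally polyhedral functions
$$\varphi_j(y+t\nu):=\max\{\varphi_j^0(y)+\psi^0(t),\ \varphi_j^1(y)+\psi^1(t)\}$$
converge uniformly to $\frac12\|y\|^2+\psi(t)$. Put
$$G_0:=\{s\mid\operatorname{prox}_\psi s\in h\mathbb Z\},\qquad G_1:=\{s\mid\operatorname{dist}(\operatorname{prox}_\psi s,h\mathbb Z)>h^2\}.$$
Both sets are $2h$-periodic. In one period, $G_0$ has length $h-h^2/2$, which is the jump of $\psi'$ at a node, and $G_1$ has length $h-2h^2$. The complement of $G_0\cup G_1$ thus has density $5h/4$.

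Let $\zeta\in\nu^\perp$ and $s\in G_i$. The proximal points of $\varphi_j$ at $\zeta+s\nu$ converge to $\zeta/2+(\operatorname{prox}_\psi s)\nu$. On a fixed neighborhood of this limit, $\varphi_j=\varphi_j^i+\psi^i$ for all large $j$. Proximal points are determined by local optimality, so for large $j$
$$\operatorname{prox}_{\varphi_j}(\zeta+s\nu)=\operatorname{prox}_{\varphi_j^i}\zeta+(\operatorname{prox}_\psi s)\nu.$$
At this point, $V_{\varphi_j}$ equals $V_{\varphi_j^0}$ if $i=0$, and $V_{\varphi_j^1}+\mathbb R\nu$ if $i=1$. Hence, for large $j$, the point $\zeta+s\nu$ can be bad only if $\zeta\in\operatorname{Bad}(\varphi_j^i,\mathcal T_i)$.

By the induction hypothesis and dominated convergence, the upper limit of the bad volume in a fixed ball is $O(h)$. Since also $|\psi(t)-t^2/2|=O(h^2)$, a diagonal choice with $h\to0$ completes the proof. □

**Lemma 7** *Under* (A) *there are polytopes $P_j\to\mathbb B$ such that $\int|D-\beta_k(w)|\,d\Theta_k^{P_j}\to0$ for $k=0,\dots,d$.*

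*Proof* Take a small $\delta>0$ and a finite $\delta$-dense set $\{w_i\}\subset\mathbb S$. Decompose $p=u_iw_i+y_i$ with $y_i\in T_{w_i}$. By Lemma 5 and (2.3), there are trees $\mathcal T_i$ in $T_{w_i}$ with
$$D(w_i,V)=\beta_{\dim V}(w_i)\qquad(V\in\mathcal T_i).\tag{2.5}$$
Let $\varphi_{i,j}$ be the corresponding functions from Lemma 6, and put
$$E:=\bigcap_i\{p\mid u_i+\tfrac12\|y_i\|^2\le1\},\qquad P_j:=\bigcap_i\{p\mid u_i+\varphi_{i,j}(y_i)\le1\}.$$
Since $\mathbb B\subset E\subset\bigcap_i\{u_i\le1\}$, we have $E\to\mathbb B$ as $\delta\to0$. For fixed $\delta$ and large $j$, the sets $P_j$ are polytopes, and $P_j\to E$. Call a boundary point a *seam point* if at least two constraints are active there.

We first show that the seams are negligible. The $i$th constraint function of $E$ equals $u_i-u_i^2/2+\|p\|^2/2$, and $u-u^2/2$ is strictly increasing for $u\le1$. An active index therefore maximizes $u_i$, which implies $\|p-w_i\|=O(\delta)$. It also follows that the seam points of $E$ lie in finitely many hyperplanes through the origin, so they have surface area zero. At all other boundary points the principal curvatures $\kappa_l$ tend uniformly to $1$ as $\delta\to0$.

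Consider the shell $(E+\mathbb B)\setminus E$. The part projecting onto non-seam points has volume
$$\int_{\operatorname{bd}E}\int_0^1\prod_l(1+r\kappa_l)\,dr\,dp.$$
Volume and surface area are continuous on convex bodies [14]. Hence both this number and the volume of the whole shell tend to the volume of $2\mathbb B\setminus\mathbb B$. The part projecting onto the seams thus has volume $\eta(\delta)\to0$.

The projections onto $P_j$ converge to the projection onto $E$, and limits of seam points are seam points. By Fatou's lemma, the corresponding volume for $P_j$ has upper limit at most $\eta(\delta)$. The shell volume over a set $Z$ of pairs $(p,w)$ is $\sum_k\Theta_k^{P_j}(Z)/(d+1-k)$. So the measures $\Theta^{P_j}:=\sum_k\Theta_k^{P_j}$ have bounded total mass, and the upper limit of their mass over the seams is at most $(d+1)\eta(\delta)$.

Now let $i$ be the only active index at $p\in\operatorname{bd}P_j$, and let $w$ be an outer unit normal at $p$. Then
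$$w=(w_i+v)/\|w_i+v\|\quad\text{with }v\in\partial\varphi_{i,j}(y_i).$$
Uniform convergence of the convex functions $\varphi_{i,j}$ gives $\|v-y_i\|\to0$ uniformly. For large $j$, therefore, $\|p-w_i\|+\|v\|=O(\delta)$.

With $\zeta:=y_i+v$ we have $y_i=\operatorname{prox}_{\varphi_{i,j}}\zeta$. So $(p,w)$ is a Lipschitz function of $\zeta$ in the unit ball, with a constant independent of $j$. By Lemma 6, the pairs for which $V:=V_{\varphi_{i,j}}(y_i)$ is not in $\mathcal T_i$ have $\Theta^{P_j}$-measure tending to zero.

For each remaining pair, the face $F$ containing $p$ in its relative interior satisfies
$$\operatorname{lin}F=\{e-\langle v,e\rangle w_i\mid e\in V\}.$$
Thus $(p,w,\operatorname{lin}F)$ is within $O(\delta)$ of $(w_i,w_i,V)$, and (2.5) gives $|D-\beta_k(w)|=O(\delta)$. Since the integrand is bounded on the exceptional sets,
$$\limsup_j\int|D-\beta_k|\,d\Theta_k^{P_j}=O(\delta+\eta(\delta)).$$
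A diagonal choice with $\delta\to0$ finishes the proof. □

We can now state the main result.

**Theorem 1** *Assume* (A). *Then, with $P$ ranging over polytopes,*
$$\liminf_{P\to\mathbb B}\mathcal N(P)=1+2\sum_{k=1}^{n-3}\int_{\mathbb S}b_k(w)^-\,g_k(w,w)\,dw.\tag{2.6}$$
*In particular, this lower limit equals one if and only if all $b_k$ are nonnegative on $\mathbb S$.*

*Proof* Let $P_j\to\mathbb B$ and let $\psi:\mathbb S\to[0,1]$ be continuous. By Lemma 4,
$$\liminf_j\int D^-g_k\,d\Theta_k^{P_j}\ge-\lim_j\int\psi Dg_k\,d\Theta_k^{P_j}=-\int_{\mathbb S}\psi b_kg_k\,dw.$$
The supremum of the right-hand side over $\psi$ is $\int b_k^-g_k\,dw$. Together with Lemma 3, this proves "$\ge$" in (2.6). The terms $k=0$ and $k=d$ vanish by Lemma 2.

For the polytopes of Lemma 7 we may replace $D^-$ by $\beta_k^-$ in Lemma 3, with an error tending to zero. The second limit in Lemma 4 then gives equality. □

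## 3 Stability of Polyhedral Complementarity Constraints

By [3, 11], for a polytope $P$ the map $L_P$ has the Aubin property around $(0,0)$ if and only if $\det M_{\operatorname{span}G}>0$ for every face $G$ of $C_P$. In that case $L_P$ is single-valued and piecewise linear. Its pieces are $-(M_W)^{-1}\operatorname{Proj}_W$ with $W=\operatorname{span}G$, so its least modulus is $\max_W\|(M_W)^{-1}\|$.

Since $\|M_W\|\le\|M\|$, these norms are bounded if and only if the determinants stay away from zero. In view of (2.1) and Lemma 2, under (A) a family of polytopes near $\mathbb B$ is uniformly stable if and only if there is $c>0$ such that
$$D(p,\operatorname{lin}F)\ge c\quad\text{for all their proper faces }F\text{ and all }p\in F.\tag{3.1}$$

**Theorem 2** *Assume* (A).

(i) *The polytopes in some neighborhood of $\mathbb B$ form a uniformly stable family if and only if every $N_w$ is positive definite. This is always the case for $n=3$.*

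(ii) *If $b_k(w)<0$ for some $k$ and $w$, then $L_P$ fails to have the Aubin property around $(0,0)$ for every polytope $P$ sufficiently close to $\mathbb B$.*

(iii) *If a uniformly stable sequence of polytopes converges to $\mathbb B$, then all $b_k$ are positive on $\mathbb S$.*

*Proof* (i) Suppose that all $N_w$ are positive definite. By (2.3) and compactness, $D(w,V)$ has a positive lower bound over all $w\in\mathbb S$ and $V\subset T_w$. For $(p,w)\in F\times U(F)$ we have $\operatorname{lin}F\subset T_w$, and $p$ is close to $w$. Hence (3.1) holds near $\mathbb B$.

Conversely, let $e\in T_w$ be a unit vector. Take the convex hull of the points $w\pm\varepsilon e$ and a fine polytope inscribed in $(1-\varepsilon)\mathbb B$. It has an edge through $w$ with direction $e$. So (3.1) gives $b_0(w)\langle e,N_we\rangle>0$.

For $n=3$, the operator $N_w$ is the number $b_1(w)/b_0(w)$, which is positive by Lemma 2.

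(ii), (iii) If $D\ge c\ge0$ on all proper faces along a sequence $P_j\to\mathbb B$, then Lemma 4 gives $b_k\ge c\binom dk$. □

Theorem 1 does not provide a converse of (iii), because the polytopes of Lemma 7 may have a small set of faces with $D\le0$. For $n=4$ such faces can be avoided altogether. Only the edges of $P$ then need attention, and the normal set $U(F)$ of an edge is a great-circle arc.

**Lemma 8** *Let $n=4$, and let $q_w$ be a smooth field of quadratic forms on the planes $T_w$, with positive trace. Then $\mathbb B$ is a limit of polytopes with the following property: $q_w(\tau)>0$ whenever $w$ lies on the normal arc of an edge and $\tau$ is a unit tangent of that arc at $w$.*

*Proof* Call a closed great-circle arc of length in $(0,\pi)$ *admissible* if $q$ is positive on all its unit tangents. A *net* is a finite family of admissible arcs with weights $\omega\ge0$ such that, at each endpoint, the weighted outgoing unit tangents sum to zero. Its measure $\mu$ is the weighted arc length. These measures form a convex cone.

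*Step 1: nets give polytopes.* This is Maxwell's lifting. Discard zero weights, subdivide at intersections and merge overlapping arcs. To each component $\Omega$ of the complement of the net assign a vector $p_\Omega\in\mathbb R^3$. We require that, on crossing an arc of weight $\omega$, this vector jumps by $\omega e$, where $e$ is the unit normal of the plane of the arc pointing in the direction of crossing. The jumps around a node $w$ sum to $\pm w\times\sum\omega\tau=0$. Since $\mathbb S$ is simply connected, such an assignment exists.

Define $h(\xi):=\langle p_\Omega,\xi\rangle$ on the cone over $\Omega$. This function extends continuously to $\mathbb R^3$. Along a generic line its slope increases at every crossing, so $h$ is convex. It is therefore the support function of a polytope. The normal arcs of the edges are covered by the net, so this polytope has the required property. Computing the Laplacian of $h$ in polar coordinates gives, in the sense of distributions,
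$$(\Delta_{\mathbb S}+2)h=\mu.$$

Suppose that net measures $\mu_j$ converge weakly to $2\,dw$. Then the integrals $\int h_j\,dw$, and hence the diameters of the polytopes, are bounded. After translations and passage to a subsequence, the polytopes converge to a convex set whose support function satisfies $(\Delta_{\mathbb S}+2)(h-1)=0$. Thus $h-1$ is linear on $\mathbb S$, and the limit is a translate of $\mathbb B$.

It remains to find such $\mu_j$. If there are none, the separation theorem gives $a\in C(\mathbb S)$ with
$$\int a\,dw>0,\qquad\int a\,d\mu\le0\quad\text{for every net}.$$
We derive a contradiction from this.

*Step 2: a dual vector field.* For every finite set $X\subset\mathbb S$, Farkas' lemma provides vectors $Z(w)\in T_w$, $w\in X$, such that
$$\langle Z(w'),\tau'\rangle-\langle Z(w),\tau\rangle\ge\lambda\int_{[w,w']}a\tag{3.2}$$
holds with $\lambda=1$ for all admissible arcs $[w,w']$ with endpoints in $X$. Here $\tau,\tau'$ are the forward unit tangents at $w,w'$. Adding a rotation field $w\mapsto c\times w$ to $Z$ does not change the left-hand side.

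At each $w$, choose independent unit vectors $\tau_1,\tau_2$ on which $q_w$ is positive, and draw four short admissible arcs in the directions $\pm\tau_1,\pm\tau_2$. Every point near $w$ is joined to their far endpoints by admissible arcs whose initial tangents positively span its tangent plane, uniformly in that point. By compactness and (3.2), there are a finite set $X_0$ and a constant $c_1$ such that, whenever $X\supset X_0$,
$$\max_X\|Z\|\le c_1\big(1+\max_{X_0}\|Z\|\big).\tag{3.3}$$

Take finite sets $X_j\supset X_0$ with mesh tending to zero, and corresponding fields $Z_j$. Subtract rotation fields so that $Z_j|_{X_0}$ is orthogonal to the restrictions of all rotation fields. Then rescale, so that (3.2) holds with a number $\lambda_j>0$ satisfying $\lambda_j+\max_{X_0}\|Z_j\|=1$. Extend $Z_j$ to $\mathbb S$ by taking its value at a nearest point of $X_j$.

By (3.3) these extensions are uniformly bounded. Along a subsequence, $\lambda_j\to\lambda\ge0$, $Z_j|_{X_0}\to Z^0$, and $Z_j$ converges weak\* to a tangent field $Z\in L^\infty$. Moreover,
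$$\lambda+\max_{X_0}\|Z^0\|=1.\tag{3.4}$$
The pairs joined by admissible arcs form an open set, and (3.2) is linear in $Z$. Testing against nonnegative compactly supported functions shows that the limit satisfies (3.2) for almost every admissible pair. In the same way, for each $w\in X_0$, inequality (3.2) holds for almost every admissible $w'$ with $Z^0(w)$ in place of $Z(w)$.

*Step 3: integration.* We claim that every smooth symmetric tensor field $\sigma$ that is uniformly close enough to the identity has the form
$$\sigma(w)=\int\rho(w,\tau)\,\tau\otimes\tau\,d\tau,\tag{3.5}$$
where $\rho\ge0$ is smooth on the unit tangent bundle and has compact support in $\{q>0\}$.

Indeed, $T_w$ has an orthonormal basis on both of whose vectors $q_w=\frac12\operatorname{tr}q_w>0$. Perturbing the two vectors shows that the identity is interior to the convex cone generated by $\{\tau\otimes\tau\mid q_w(\tau)>0\}$. At $w$, it is therefore a positive combination of three linearly independent moments of the form (3.5). Extend their densities to nearby points, solve for the three coefficients, and use a finite partition of unity. This proves the claim.

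Apply (3.2) to the arc of length $t$ issuing from $(w,\tau)$. This is legitimate almost everywhere on the support of $\rho$, for almost every small $t$. Multiply by $\rho/t$ and integrate. The geodesic flow preserves $dw\,d\tau$, so the difference quotient can be moved onto $\rho$. Letting $t\to0$, we obtain
$$-\iint\langle Z,\tau\rangle\,\dot\rho\,d\tau\,dw\ge\lambda\int a\operatorname{tr}\sigma\,dw,$$
where $\dot\rho$ is the derivative along the flow. For smooth $Z$ the left-hand side equals $\int\langle\sigma,\nabla Z\rangle\,dw=-\int\langle\operatorname{div}\sigma,Z\rangle\,dw$. By density, the last expression is valid for bounded $Z$ too. Hence
$$-\int\langle\operatorname{div}\sigma,Z\rangle\,dw\ge\lambda\int a\operatorname{tr}\sigma\,dw.$$

The choice $\sigma=I$ gives $\lambda=0$. The choices $\sigma=I\pm\sigma'$, with $\sigma'$ small, then show that the symmetric part of $\nabla Z$ vanishes as a distribution. Smooth fields with this property are rotation fields, and smoothing by convolution over $SO(3)$ extends this conclusion to $Z$. So $Z(w)=c\times w$ almost everywhere, for some $c\in\mathbb R^3$.

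For $w\in X_0$, the last assertion of Step 2 now gives $\langle c\times w-Z^0(w),\tau\rangle\ge0$ whenever $q_w(\tau)>0$. This set of directions is nonempty, open and symmetric, so $Z^0(w)=c\times w$. But $Z^0$ is orthogonal to all rotation fields. Hence $Z^0=0$, which contradicts (3.4). □

**Theorem 3** *Let $n=4$ and assume* (A). *A uniformly stable sequence of polytopes converging to $\mathbb B$ exists if and only if $b_1>0$ on $\mathbb S$.*

*Proof* Necessity is Theorem 2(iii). For sufficiency, fix $c$ with $0<2c<\min b_1$ and put
$$q_w(\tau):=b_0(w)\langle w\times\tau,N_w(w\times\tau)\rangle-c\|\tau\|^2.$$
Its trace is $b_1(w)-2c>0$, so Lemma 8 applies. An edge whose normal arc has tangent $\tau$ at $w$ is parallel to $w\times\tau$. By (2.3), the edges of the resulting polytopes satisfy $D(w,\operatorname{lin}F)>c$ for $w\in U(F)$. For vertices and facets, this number equals $b_0(w)$ and $b_2(w)$ respectively, and both are positive by Lemma 2. Since $\|p-w\|\to0$ uniformly, (3.1) holds for a tail of the sequence. □

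Our examples are built from rotations.

**Lemma 9** *Let $M=\operatorname{diag}(R,1)$, where $R$ is orthogonal and $\langle f,Rf\rangle\ge-c\|f\|^2$ for all $f$, with $0\le c<1$. Then $L$ is single-valued on $\mathbb R^n$ and Lipschitz with constant $6/(1-c)$.*

*Proof* Let $(u,v)\in\Gamma$ and $r:=\|v+M^Tu\|=\|Mv+u\|$. On $\mathcal K^n$ we have $\langle z,Mz\rangle\ge\frac{1-c}2\|z\|^2$. In cases (a)–(c) of Lemma 1, $\langle u,v\rangle\ge0$ and one of the two vectors lies in $\mathcal K^n$. That vector has norm at most $2r/(1-c)$, whence $\|u\|\le3r/(1-c)$.

In case (d), put $f:=sw+\alpha e$ and $\tilde f:=sw+(1-\alpha)e$. Then
$$v+M^Tu=\big(\tilde f+R^Tf-(s+t)w,\ s+t\big),$$
so $\|\tilde f+R^Tf\|\le\sqrt2r$. Since $|2\alpha-1|\le1$,
$$\|f-\tilde f\|^2\le|2\alpha-1|\,\|e\|^2=\big|\|f\|^2-\|\tilde f\|^2\big|\le\sqrt2r\,(2\|f\|+\sqrt2r).$$
It follows that
$$2(1-c)\|f\|^2\le\|f+R^Tf\|^2\le4\sqrt2\,r\|f\|+8r^2.$$
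If $\|f\|\ge4r$, the right-hand side is at most $8r\|f\|$. So in all cases $\|f\|\le4r/(1-c)$, and $\|u\|\le\sqrt2\|f\|\le6r/(1-c)$. Lemma 1 gives (A) with this bound on the modulus. By homogeneity, $L$ has nonempty values, and it remains to prove uniqueness.

Put $z=My+x$ for a solution $y$. If $y=0$, then $x\in\mathcal K^n$. If $z=0$, then $x\in-\mathcal K^n$ and $y=-M^{-1}x$. Otherwise $y=s(w,1)$ and $z=t(-w,1)$ with $s,t>0$. Then $x_n=t-s$ and $x'=-(tI+sR)w$, so
$$\big\langle x',\big(x_n^2I+st(2I+R+R^T)\big)^{-1}x'\big\rangle=1.$$
The matrix $2I+R+R^T$ is positive definite. This equation therefore forces $\|x'\|>|x_n|$ and determines $st$, and with it $s$, $t$ and $w$. For $x\neq0$ the three cases exclude each other, and $L(0)=\{0\}$. □

*Example 1* Let $n=4$ and $M=\operatorname{diag}(R_\theta,1,1)$, where $R_\theta$ is the planar rotation by $\theta\in[0,\pi)$. Lemma 9 gives (A), and (2.2) gives
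$$b(w,\tau)=2w_3^2(\tau^2+2\tau\cos\theta+1)+(1-w_3^2)(1+\cos\theta)(1+\tau)^2.$$
For $\theta<\pi/2$ the matrix $M$ is positive definite, so every $L_P$ is single-valued and Lipschitz. For $\theta>\pi/2$ we have $b_1=4\cos\theta<0$ at the poles $w=(0,0,\pm1)$. Then no sufficiently fine polyhedral approximation has the Aubin property.

*Example 2* Take $\theta=\pi/2$ in Example 1 and add $\varepsilon\operatorname{diag}(2,-1,0,0)$ to $M$. For small $\varepsilon>0$, condition (A) persists by the modulus estimate in Lemma 1. At $\varepsilon=0$ we have $b_1=2(1-w_3^2)$, and at the poles $\partial b_1/\partial\varepsilon=2$. Hence $b_1>0$ on $\mathbb S$ for small $\varepsilon>0$, and Theorem 3 provides uniformly stable approximations.

However, at the poles $N_w$ has the diagonal entry $-\varepsilon$. By the construction in the proof of Theorem 2(i), there are also arbitrarily fine approximations without the Aubin property. Here the outcome depends on how the cone is discretized.

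**Theorem 4**

(i) *For every $n\ge4$ there is an orthogonal $M$ such that $L$ is single-valued and Lipschitz, while $L_P$ fails to have the Aubin property around $(0,0)$ for every polytope $P$ sufficiently close to $\mathbb B$.*

(ii) *There is an absolute constant $c>0$ with the following property. For every odd $n\ge5$ there is an orthogonal $M$ such that $L$ is single-valued and Lipschitz with constant $15$, while*
$$\mathcal N(P)\ge c\,2^n/\sqrt n$$
*for every polytope $P$ sufficiently close to $\mathbb B$.*

*Proof* (i) Take $M=\operatorname{diag}(R_\theta,I_{n-2})$, and let $w$ be the last coordinate vector of $\mathbb R^{n-1}$. Then
$$b(w,\tau)=2(\tau^2+2\tau\cos\theta+1)(1+\tau)^{n-4}.$$
For $\theta=\pi$ this polynomial vanishes at $\tau=1$, so it has a negative coefficient. The same holds for $\theta<\pi$ close to $\pi$. Now apply Lemma 9 and Theorem 2(ii).

(ii) Let $n=2m+1$ and $M=\operatorname{diag}(R_\theta,\dots,R_\theta,1)$ with $\cos\theta=-3/5$. Lemma 9 gives the constant $15$. By (2.2), the coefficients $b_k$ do not depend on $w$, and
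$$H(s,t):=\sum_kb_ks^kt^{d-k}=\tfrac25(s+t)\big(s^2+t^2-\tfrac65st\big)^{m-1}.$$
For $s,t\ge0$ one has
$$2\sum_kb_k^-s^kt^{d-k}\ge\max\{|H(-s,t)|-H(s,t),\,0\}.$$
Substitute $(s,t)=\rho(1-u,1+u)$, so that $ds\,dt=2\rho\,d\rho\,du$. Then
$$H(s,t)=(\tfrac45)^m\rho^d(1+4u^2)^{m-1},\qquad|H(-s,t)|=(\tfrac45)^m\rho^d|u|(4+u^2)^{m-1},$$
$$\|t(-w,1)-sM(w,1)\|^2=\tfrac45\rho^2(1+9u^2).$$
Let $\omega_l$ be the area of the unit sphere of $\mathbb R^l$. Integrating in $\rho$, we obtain from Theorem 1
$$\liminf_{P\to\mathbb B}\mathcal N(P)\ge1+\sqrt5\,\frac{\omega_{n-1}}{\omega_n}\int_{-1}^1\frac{\max\{|u|(4+u^2)^{m-1}-(1+4u^2)^{m-1},\,0\}}{(1+9u^2)^{n/2}}\,du.$$
On the interval $\frac1{2\sqrt m}\le u\le\frac1{\sqrt m}$, the numerator is at least $4^{m-1}/(2\sqrt m)-e^4$ and the denominator is at most $e^{14}$. Since $\omega_{n-1}/\omega_n\sim\sqrt{n/(2\pi)}$, the right-hand side is at least a constant multiple of $4^m/\sqrt m$ for large $m$. Decreasing the constant covers the remaining $m$. □

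Finally, consider a continuously differentiable map $F(x,y)$ in place of $My+x$, with $F(\bar x,0)=0$ and $F'_x(\bar x,0)$ surjective. The coderivative chain rule used in [8, Section 3] applies to any closed convex cone. It shows that, for a given cone, the Aubin property around $(\bar x,0)$ depends only on $M=F'_y(\bar x,0)$. The above statements on its presence or absence therefore carry over to such problems.

## 4 Conclusion

At the vertex, the stability certified by the coderivative of the projection onto $\mathcal K^n$ always survives fine polyhedral approximation when $n=3$. In no higher dimension is this true, even if the approximating cones are designed for the given problem. Formula (2.6) measures the unavoidable loss of uniqueness exactly, and this loss can be exponential in $n$ while the original Lipschitz constant stays bounded.

Under (A), positivity of all coefficients $b_k$ is necessary for uniformly stable approximation, and for $n\le4$ it is also sufficient. For $n\ge5$ we have shown only that it allows the mean number of solutions to tend to one. Whether it then also allows the Aubin property to be preserved remains open.
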